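# The price of belief feedback in reach-avoid control of partially observable linear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a reach-avoid controller loses by feeding back only the current Kalman belief instead of the whole measurement history. We consider discrete-time linear Gaussian systems with nondegenerate process noise, bounded inputs, a finite horizon, and arbitrary compact goal and critical sets. The worst-case loss is governed by one number, the correlation $\rho<1$ between the estimation error and the next prediction error. If the optimal failure probability is $R_\star$, then belief feedback achieves at most $1.45\,R_\star^{\alpha}$, where $\alpha=(1-\rho)^2/(1+\rho^2)$. The bound has no further dependence on the horizon, the dimension, or the sets. It is met by a backward recursion that minimizes the mean *square* of the failure probability under the belief. For every $\rho\in(0,1)$, examples with non-convex goals and large dimension and horizon show that the exponent cannot be improved. We also derive two-sided bounds on the failure probability from the dynamics of the belief mean alone.

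**Index terms:** Linear stochastic systems, reach-avoid control, Kalman filtering, separation principle, hypercontractivity.

## I. Introduction

A reach-avoid task requires a system to enter a goal region in finite time without first entering a critical region. When the state is measured with noise, the usual design runs a Kalman filter and chooses each input from the current Gaussian belief. Badings, Poonawala, Stoelinga and Jansen [1] synthesize such controllers, with formal guarantees, from a finite abstraction of the belief mean. Their method is sound but not complete.

One source of incompleteness survives every refinement of the abstraction: the class of controllers itself. The belief describes where the state is, but not whether it has already visited the goal or the critical region. Only trajectories that have visited neither still matter, and the distribution of the state on those trajectories depends on the entire history. This leads to the following question:

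> If some output-feedback controller violates a reach-avoid property with probability $R_\star$, how small a failure probability can be guaranteed using only the current belief and the time?

We determine the exact worst-case exponent. Let $R_{\rm bel}$ be the optimal failure probability under belief feedback. For nondegenerate process noise, we prove
$$
R_\star\le R_{\rm bel}\le 1.45\,R_\star^{\alpha},\qquad \alpha=\frac{(1-\rho)^2}{1+\rho^2},\tag{1}
$$
where $\rho<1$ is computed from the filter covariances (Definition 3). No larger exponent is valid for all systems with a given $\rho>0$, whatever the constant.

### Our approach

*Step 1 – Error dynamics.* The estimation error is a Gaussian Markov chain that no controller can influence. From the forward and reverse hypercontractivity of this chain, we derive an inequality that passes through one time step without any loss (Lemma 3).

*Step 2 – Controller synthesis.* Going backward in time, we choose the input that minimizes the second moment, under the belief, of the remaining failure probability. Lemma 3 compares this rule with history-dependent controllers and yields (1) (Theorem 1).

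*Step 3 – Tightness.* We construct tasks in which a good controller alternates between two opposite directions, while the belief periodically forgets which one came last. A belief controller can try to store this information in its own inputs, and we use concentration of measure to show that this does not help (Theorem 2).

*Two extensions.* We bound the failure probability of any controller from above and below using only the belief mean (Theorem 3). We also show that the loss disappears, through a fragile encoding, in fully actuated systems with fewer measurements than states (Proposition 1).

### Related work

The ordinary posterior is known not to be a sufficient statistic for safety problems. Ding, Abate and Tomlin [2] and Lesser and Oishi [3] identified one that is, namely a conditional distribution that also records past safety. It is infinite-dimensional, and approximation schemes such as [4] work with it directly. Other methods control an estimate or a belief, with tightened sets [1], [5], barrier functions [6], or reachability games [7]. They provide guarantees for the controller they construct. To our knowledge, none of these works bounds the loss of the class of belief controllers for general reach-avoid tasks. Results on finite-memory policies [8], [9] give additive errors for additive costs, which say little about very small failure probabilities.

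For a fixed motion plan, collision probabilities are often approximated by treating time steps as independent. This can be very inaccurate [10], and rigorous alternatives based on union-type inequalities are given in [11]. Theorem 3 bounds the error of a closed-loop version of the independence approximation.

Our analytic tools are due to Nelson [12] and Borell [13], in the form given by Chen, Dafnis and Paouris [14]. Bounding the probability that a Markov chain stays in given sets by $L^2$ norms is a known technique. We refer to Mossel et al. [15], where the exponent $(1+\rho)/(1-\rho)$ also arises from reverse hypercontractivity. Our algorithm follows the pattern of policy search by dynamic programming [16], with a second moment in place of the expectation. Hiding data in the low-order digits of inputs is a classical device in decentralized control [17].

### Paper outline

Sect. II states the problem, and Sect. III analyzes the estimation error. We prove (1) in Sect. IV and its tightness in Sect. V. Sect. VI contains the extensions, and Sect. VII evaluates the exponent on a benchmark.

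## II. Foundations and problem statement

All functions are Borel, and $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices). For a random variable $f\ge0$ and real $t\neq0$, we write $\|f\|_t=(\mathbb E f^t)^{1/t}$. Hölder's inequality $\|fg\|_t\le\|f\|_{t_1}\|g\|_{t_2}$ holds for all positive exponents with $1/t=1/t_1+1/t_2$.

### A. LTI systems

As in [1], we consider the linear time-invariant (LTI) system
$$
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_{k+1}=Cx_{k+1}+v_{k+1},
$$
with $x_k\in\mathbb R^n$ and inputs in a nonempty compact convex set $\mathcal U$. The variables $x_0\sim\mathcal N(\mu_0,\Sigma_0)$, $w_k\sim\mathcal N(0,\Sigma_w)$ and $v_k\sim\mathcal N(0,\Sigma_v)$ are independent. The following assumption holds throughout.

**Assumption 1.** The matrices $\Sigma_w$ and $C\Sigma_wC^\top+\Sigma_v$ are positive definite.

The belief at time $k$ is $\mathcal N(\mu_k,\Sigma_k)$. With the innovation $\nu_{k+1}=y_{k+1}-C(A\mu_k+Bu_k)$, the Kalman filter reads
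$$
\begin{aligned}
P_k&=A\Sigma_kA^\top+\Sigma_w, & K_{k+1}&=P_kC^\top(CP_kC^\top+\Sigma_v)^{-1},\\
\mu_{k+1}&=A\mu_k+Bu_k+K_{k+1}\nu_{k+1}, & \Sigma_{k+1}&=(I-K_{k+1}C)P_k .
\end{aligned}
$$

**Definition 1.** A *controller* $\pi$ chooses $u_k=\pi_k(y_{1:k})\in\mathcal U$. A *belief controller* $\phi$ chooses $u_k=\phi(\mu_k,k)\in\mathcal U$.

Since $\Sigma_k$ is deterministic, belief controllers are exactly the class used in [1].

**Definition 2.** A *reach-avoid property* consists of disjoint compact sets $\mathcal X_G,\mathcal X_C\subset\mathbb R^n$ and a horizon $N$. A trajectory satisfies it if, for some $k\le N$, we have $x_k\in\mathcal X_G$ and $x_0,\dots,x_k\notin\mathcal X_C$. The *failure probability* $R(\pi)$ is the probability that this does not happen under $\pi$. Its infimum over all controllers is $R_\star$, and its infimum over belief controllers is $R_{\rm bel}$.

We encode the property by indicators $\chi_k$ (failure) and $s_k$ (still undecided):
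$$
\chi_k=\mathbf 1_{\mathcal X_C},\quad s_k=1-\mathbf 1_{\mathcal X_C}-\mathbf 1_{\mathcal X_G}\quad(k<N),\qquad \chi_N=1-\mathbf 1_{\mathcal X_G},\quad s_N=0 .
$$

**Lemma 1.** If $|\pi_k-\tilde\pi_k|\le\eta$ everywhere and for all $k$, then $|R(\pi)-R(\tilde\pi)|\le\frac12\sqrt N\,\|\Sigma_w^{-1/2}B\|_{\rm op}\,\eta$.

*Proof.* The two laws of $(x_{0:N},y_{1:N})$ differ only in the conditional mean of each $x_{k+1}$. By the chain rule, their relative entropy is at most $N\|\Sigma_w^{-1/2}B\|_{\rm op}^2\eta^2/2$. Pinsker's inequality gives the claim. ∎

### B. Formal problem statement

**Definition 3.** The *error correlation* is the smallest $\rho\ge0$ such that $A\Sigma_kA^\top\preceq\rho^2P_k$ for $k=0,\dots,N-1$.

Assumption 1 gives $\rho<1$. If the covariances $\Sigma_k$ are bounded, as they are when $(A,C)$ is detectable, then $\rho$ stays away from $1$ as $N$ grows. Scaling $\Sigma_0,\Sigma_w,\Sigma_v$ by a common factor leaves $\rho$ unchanged.

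**Problem 1.** Given $\rho$, find the largest $\gamma$ such that $R_{\rm bel}/R_\star^\gamma$ is bounded over all systems and properties with error correlation $\rho$.

In the proofs we take $\rho>0$. The proofs of Theorems 1 and 3 remain valid when $\rho$ is replaced by any larger number below $1$, so the case $\rho=0$ follows by taking a limit.

## III. Gaussian error dynamical system

The estimation error $e_k=x_k-\mu_k\sim\mathcal N(0,\Sigma_k)$ satisfies
$$
\nu_{k+1}=C(Ae_k+w_k)+v_{k+1},\qquad e_{k+1}=Ae_k+w_k-K_{k+1}\nu_{k+1}.\tag{2}
$$
These equations do not involve the inputs. We use two standard facts about the filter: $\nu_1,\dots,\nu_k,e_k$ are independent, and under a fixed controller, $y_{1:k}$ and $\nu_{1:k}$ determine each other. Eq. (2) defines the transition operator
$$
(T_kg)(e)=\mathbb E[g(\nu_{k+1},e_{k+1})\mid e_k=e].
$$

We fix the constants
$$
\kappa=\frac{1+\rho}{1-\rho},\quad a=\frac\alpha2=\frac1{1+\kappa^2},\quad p=1-\rho,\quad q=\frac{1-\rho}{\rho},\quad r=\frac{1+\rho}{1-a},\quad c=\kappa^{a\kappa}.
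$$
Note that $c\le\kappa^{1/\kappa}<1.45$ and $a\kappa\le\frac12$. Direct substitution gives
$$
\frac ap+\frac{(1-a)\rho}{1+\rho}=\frac12,\qquad \frac1r=\frac12+\frac aq,\qquad ar=\frac p\kappa,\qquad \frac1p+\frac1q=\kappa.\tag{3}
$$
For an indicator $s$ and a function $h>0$, Hölder's inequality applied to $s=(sh)h^{-1}$, with the last identity in (3), shows that
$$
\|sh\|_p\ge(\mathbb Es)^\kappa\,\|h\|_{-q}.\tag{4}
$$

### A. Hypercontractivity

We use the following case of [14, Theorem 1]. Let $(V,W)$ be a centered Gaussian vector whose covariance matrix lies between $1-\rho$ and $1+\rho$ times its block-diagonal part. Then, for all $f,g\ge0$,
$$
\|f(V)\|_{1-\rho}\|g(W)\|_{1-\rho}\le\mathbb E[f(V)g(W)]\le\|f(V)\|_{1+\rho}\|g(W)\|_{1+\rho}.\tag{5}
$$

**Lemma 2.** For $k<N$, the operator $T=T_k$ satisfies, for all $g\geq0$,
$$
\|Tg\|_{(1+\rho)/\rho}\le\|g\|_{1+\rho},\qquad \|Tg\|_{-q}\ge\|g\|_p.\tag{6}
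$$

*Proof.* By (2), every linear functional of $W=(\nu_{k+1},e_{k+1})$ has the form $b^\top(Ae_k+w_k)+\tilde b^\top v_{k+1}$. Its variance is at least $b^\top P_kb$. Its conditional mean given $V=e_k$ has variance $b^\top A\Sigma_kA^\top b\le\rho^2b^\top P_kb$. Hence its correlation with any linear functional of $V$ is at most $\rho$ in absolute value, which is the hypothesis of (5).

For $g$ bounded and bounded away from zero, take $f=(Tg)^{1/\rho}$ in the upper bound of (5) and $f=(Tg)^{-1/\rho}$ in the lower bound. This gives (6). The general case follows by monotone limits. ∎

### B. A one-step comparison

The next lemma is the core of our analysis. Later, $f$ will be the remaining failure probability of our controller, and $h$ that of a competitor.

**Lemma 3.** Let $e,\nu,e'$ be random variables, with $\nu$ independent of $e'$, such that $Tg=\mathbb E[g(\nu,e')\mid e]$ satisfies (6). Let $s(e)$ be an indicator, and let $\chi'(\nu,e')$ and $s'(\nu,e')$ be indicators of disjoint sets. For functions $0\le f'\le1$ and $0<h'\le1$ of $(\nu,e')$, put
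$$
f=T(\chi'+s'f'),\qquad h=T(\chi'+s'h'),
$$
and suppose that $h>0$. If for every fixed $\nu$, with norms taken over $e'$,
$$
\|s'f'\|_2\le c\,\big(\|s'h'\|_p\,\|h'\|_{-q}\big)^a,\tag{7}
$$
then $\|sf\|_2\le c\,\big(\|sh\|_p\,\|h\|_{-q}\big)^a$.

*Proof.* Write $X=\|sh\|_p$ and $Y=\|h\|_{-q}$, and let $X'(\nu)$ and $Y'(\nu)$ be the corresponding norms in (7). Put $H=\chi'+s'h'$ and $\beta=\mathbb E\chi'$. The second inequality in (6) gives
$$
0<m:=\mathbb EH^p=\beta+\mathbb E[(X')^p]\le Y^p.\tag{8}
$$

*Case 1: $cY^{2a}\ge1$.* Since $f\le1$ and $a\kappa\le\frac12$, Eq. (4) yields
$$
\|sf\|_2\le(\mathbb Es)^{1/2}\le(\mathbb Es)^{a\kappa}\le(X/Y)^a\le c\,(XY)^a .
$$

*Case 2: $cY^{2a}<1$.* Let $G=\chi'+s'f'(h')^{-a}$, so that $f=T(H^aG)$. The conditional Hölder inequality gives
$$
f\le h^a\,\big(T[G^{1/(1-a)}]\big)^{1-a}.
$$
We apply Hölder's inequality with the first identity in (3), followed by the first inequality in (6):
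$$
\|sf\|_2\le X^a\,\big\|T[G^{1/(1-a)}]\big\|_{(1+\rho)/\rho}^{1-a}\le X^a\,\|G\|_r .
$$
It remains to show that $\|G\|_r\le cY^a$.

For fixed $\nu$, the second identity in (3) and hypothesis (7) give
$$
\|s'f'(h')^{-a}\|_r\le\|s'f'\|_2\,(Y')^{-a}\le c\,(X')^a .
$$
(If $Y'=0$, the left-hand side vanishes by (7).) Define the concave function $\psi(t)=c^rt^{1/\kappa}=\kappa^pt^{1/\kappa}$. Using $ar=p/\kappa$, Jensen's inequality and (8), we obtain
$$
\mathbb EG^r\le\beta+\mathbb E\,\psi\big((X')^p\big)\le\beta+\psi(m-\beta).
$$
In the present case, $m\le Y^p<c^{-p/(2a)}=\kappa^{-p\kappa/2}$. Since $p(\kappa-1)/2=1-p$, every $t\in(0,m]$ satisfies
$$
\psi'(t)=\kappa^{p-1}t^{1/\kappa-1}\ge\kappa^{p-1+p(\kappa-1)/2}=1 .
$$
Therefore $\beta+\psi(m-\beta)\le\psi(m)\le\psi(Y^p)=(cY^a)^r$, as required. ∎

The hypothesis and the conclusion of Lemma 3 have the same constant and the same exponent. This is why no loss accumulates over the horizon.

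## IV. Controller synthesis algorithm

### A. Algorithm

**Algorithm 1** (Least-squares belief controller).

*Input:* the system, the property, and a finite set $\mathcal U_0\subset\mathcal U$.

Set $f_N=1$. For $k=N-1,\dots,0$:

1. With $\mu'=A\mu+Bu+K_{k+1}\nu_{k+1}$ and $x'=\mu'+e_{k+1}$, compute
$$
Q_k(\mu,u,e)=\mathbb E\big[\chi_{k+1}(x')+s_{k+1}(x')f_{k+1}(\mu',e_{k+1})\,\big|\,e_k=e\big].
$$
2. Breaking ties in a fixed order, set
$$
\phi(\mu,k)=\arg\min_{u\in\mathcal U_0}\ \mathbb E\big[s_k(\mu+e_k)\,Q_k(\mu,u,e_k)^2\big].
$$
3. Set $f_k(\mu,e)=Q_k(\mu,\phi(\mu,k),e)$.

*Output:* the belief controller $\phi$.

The recursion runs over $(\mu,e)\in\mathbb R^{2n}$ and does not use $\rho$. By the Markov property of (2), it also gives the exact failure probability
$$
R(\phi)=\mathbb E[\chi_0(x_0)+s_0(x_0)f_0(\mu_0,e_0)].
$$

### B. Correctness of the algorithm

**Theorem 1.** Under Assumption 1, the controller $\phi$ of Algorithm 1 satisfies
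$$
R(\phi)\le c\,R(\pi)^{\alpha}
$$
for every controller $\pi$ with values in $\mathcal U_0$. Consequently, $R_{\rm bel}\le c\,R_\star^\alpha$, where $c<1.45$.

*Proof.* Fix $\pi$, and regard its inputs $u_k$ and means $\mu_k$ as functions of $\nu_{1:k}$. We evaluate $\chi_k$ and $s_k$ at $\mu_k+e_k$. Define functions of $(\nu_{1:k},e_k)$ by
$$
h_N=1,\qquad h_k=T_k(\chi_{k+1}+s_{k+1}h_{k+1}),\tag{9}
$$
where $T_k$ acts with $\nu_{1:k}$ held fixed. The Markov property gives $R(\pi)=\mathbb E[\chi_0+s_0h_0]$. Since $\Sigma_w\succ0$ and $\mathcal X_G$ is compact, the next state always misses the goal with positive probability. Thus $0<h_k\le1$ by induction.

We claim that for every $k$ and every $\nu_{1:k}$, with norms taken over $e_k$,
$$
\|s_k\,f_k(\mu_k,\cdot)\|_2\le c\,\big(\|s_kh_k\|_p\,\|h_k\|_{-q}\big)^a.\tag{10}
$$
For $k=N$, both sides are zero. Suppose that (10) holds at time $k+1$, and fix $\nu_{1:k}$. Apply Lemma 3 with $(e,\nu,e')=(e_k,\nu_{k+1},e_{k+1})$, $f'=f_{k+1}(\mu_{k+1},e_{k+1})$ and $h'=h_{k+1}$. It bounds $\|s_kQ_k(\mu_k,u_k,\cdot)\|_2$ by the right-hand side of (10). Step 2 of the algorithm minimizes this norm over a set that contains $u_k$, so (10) holds at time $k$.

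Apply Lemma 3 once more, with $e$ and $\nu$ constant, $s=1$ and $e'=e_0$. Here $T$ is the expectation, which satisfies (6) by Jensen's inequality. We have $f=R(\phi)$ and $h=R(\pi)$, so $R(\phi)\le cR(\pi)^{2a}$.

Finally, round the inputs of an arbitrary controller to finer and finer finite nets of $\mathcal U$. By Lemma 1, the failure probabilities converge. Taking infima proves the last claim. ∎

For $\rho=0$ we have $c=\alpha=1$, so belief feedback is optimal. For small $\rho$, the exponent is $1-2\rho+O(\rho^2)$.

## V. Tightness of the exponent

The next theorem shows that the answer to Problem 1 is exactly $\alpha$.

**Theorem 2.** Let $\rho\in(0,1)$, $\gamma>\alpha$ and $c'>0$. There are a system and a property with error correlation $\rho$ such that
$$
R_{\rm bel}>c'R_\star^\gamma .
$$
They can be chosen with $A$ stable, $B=C=I$, $\Sigma_w,\Sigma_v\succ0$, $\mathcal U$ a box with nonempty interior, and $\mathcal X_C=\varnothing$. The dimension and the horizon depend on $\rho$ and $\gamma$.

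The proof occupies this section. We first use an unbounded goal and an exact sensor for part of the state, and remove these simplifications at the end.

### A. Construction

*Parameters.* Fix an integer $J\ge1$ and $\varepsilon\in(0,1/10)$, and put
$$
N=2J+3,\qquad D=\sqrt{4J/(1-\rho^2)},\qquad\Lambda=3D/\varepsilon .
$$
Divide $[-D,D]$ into an even number $L$ of closed intervals of equal length at most $\varepsilon$. Each interval $Z$ then has a sign $\operatorname{sgn}Z$.

Let $\Omega=\{\pm d^{-1/2}\}^d$, a set of unit vectors. If $F\subset\Omega$ contains half of the points, then the fraction of points at Hamming distance at least $t$ from $F$ is at most $2\exp(-t^2/d)$ [18, Prop. 2.1.1]. Euclidean distance $\eta$ corresponds to $t=d\eta^2/4$. By a union bound, we can therefore fix $d$ so large that the following holds:

> **(C)** For any collection of at most $NL$ subsets of $\Omega$, each containing half of the points, some $\omega^*\in\Omega$ is within distance $\varepsilon/\Lambda$ of all of them.

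*Codes.* A *line* is a pair $\ell=\{\omega,-\omega\}\subset\Omega$. Fix a representative $\bar\omega_\ell\in\ell$, and define the *near code* $\mathsf n_\ell=\Lambda\bar\omega_\ell\bar\omega_\ell^\top\in\mathbb R^{d\times d}$. Distances between near codes reflect distances between lines, because unit vectors satisfy
$$
|\omega\omega^\top-\omega'\omega'^\top|^2=(1+\langle\omega,\omega'\rangle)\,|\omega-\omega'|^2.\tag{11}
$$
Choose further points of $\mathbb R^{d\times d}$: a *far code* $\mathsf f_\ell$ for each line, and two *initial codes* $\mathsf i_0,\mathsf i_1$. Place each of these at distance at least $3D$ from every other code. Let $\delta\in(0,\varepsilon]$ be less than half the smallest distance between two codes.

*Dynamics.* The state consists of a hidden part $\xi\in\mathbb R^d$ and an exactly measured part $\zeta=(\lambda^-,\lambda^+,z)$, with $\lambda^\pm\in\mathbb R^{d\times d}$ and $z\in\mathbb R$. For a noise level $\sigma\in(0,1]$, inputs $u_k\in[-D,D]$, and independent standard Gaussian variables $g_k^i$, let
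$$
\begin{aligned}
\xi_{k+1}&=\rho\xi_k+\sigma\sqrt{1-\rho^2}\,g^1_k, &\lambda^-_{k+1}&=\lambda^+_k+\sigma g^2_k,\\
\lambda^+_{k+1}&=g^3_k, & z_{k+1}&=u_k+\sigma g^4_k .
\end{aligned}
$$
Initially, $\xi_0\sim\mathcal N(0,\sigma^2I)$ and $\zeta_0=(\mathsf i_0,\mathsf i_1,0)$. The belief has mean $(0,\zeta_k)$ and covariance $\operatorname{diag}(\sigma^2I,0)$. Hence the error correlation is $\rho$, and a belief controller is a function of $(\zeta_k,k)$.

*Property.* There is no critical set, and the goal is the complement of an open set $M$. A state belongs to $M$ if it matches a row of the following table for some line $\ell$. To match, $\lambda^-$ and $\lambda^+$ must be at distance less than $\delta$ from the listed codes, and $\xi$ at distance less than $\varepsilon$ from a listed point.

| Type | Codes of $(\lambda^-,\lambda^+)$ | Point near $\xi$ |
|---|---|---|
| initial | $(\mathsf i_0,\mathsf i_1)$ or $(\mathsf i_1,\mathsf n_\ell)$ | $0$ |
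| two-sided | $(\mathsf n_\ell,\mathsf f_\ell)$ | $\bar\omega_\ell$ or $-\bar\omega_\ell$ |
| one-sided | $(\mathsf f_\ell,\mathsf n_\ell)$ | $\operatorname{sgn}(z)\,\bar\omega_\ell$, with $z\ne0$ |

A trajectory fails exactly when it stays in $M$ up to time $N$. Below, $o(1)$ refers to $\sigma\to0$ with all other parameters fixed.

### B. A controller with memory

**Lemma 4.** $R_\star\le\exp\big(-(I_1-o(1))/(2\sigma^2)\big)$, where
$$
I_1=\frac{J\,(2+2\rho^2-20\varepsilon)}{1-\rho^2}.
$$

*Proof.* Suppose that the codes at an even time $k\ge2$ are of two-sided type, with line $\ell$. The controller picks $\omega_{k+1}\in\ell$ having nonpositive inner product with its previous pick, the first pick being arbitrary. It applies the input $u_k=\pm D$ for which $\operatorname{sgn}(u_k)\bar\omega_\ell=\omega_{k+1}$. In all other cases it applies $0$.

Consider a failing trajectory with $\sigma|g^2_k|<D$ and $\sigma|g_k^4|<D$ for all $k$. The codes of $\lambda^+_k$ and $\lambda^-_{k+1}$ are less than $D+2\delta<3D$ apart, so they are equal or are both near codes. The types are thus initial at times $0$ and $1$, and afterwards two-sided at even times and one-sided at odd times. Each one-sided state has the line of the preceding state, and its $z$ has the sign of the preceding input.

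It follows that $|\xi_k-\omega_k|<\varepsilon$ for odd $k\ge3$. For $k=3,5,\dots,2J+1$, Eq. (11) gives $|\omega_k+\omega_{k+2}|\le3D/\Lambda=\varepsilon$, and hence $|\xi_k+\xi_{k+2}|\le3\varepsilon$. Moreover, $|\xi_j|$ is within $\varepsilon$ of $1$ for all $j\ge2$. For these $J$ values of $k$, we obtain
$$
\begin{aligned}
&|\xi_{k+1}-\rho\xi_k|^2+|\xi_{k+2}-\rho\xi_{k+1}|^2\\
&\quad=\rho^2|\xi_k|^2+(1+\rho^2)|\xi_{k+1}|^2+|\xi_{k+2}|^2-2\rho\langle\xi_{k+1},\xi_k+\xi_{k+2}\rangle\\
&\quad\ge2+2\rho^2-20\varepsilon .
\end{aligned}
$$
Summing gives $\sigma^2\sum_k|g_k^1|^2\ge I_1$.

Since $D^2\ge I_1$, every failure forces one of finitely many standard Gaussian vectors of fixed dimension to have squared norm at least $I_1/\sigma^2$. The chi-square tail bound completes the proof. ∎

### C. A lower bound for all belief controllers

**Lemma 5.** $R_{\rm bel}\ge\exp\big(-(I_2+o(1))/(2\sigma^2)\big)$, where
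$$
I_2=\frac{1+(2J+1)(1-\rho)^2}{1-\rho^2}+26N\varepsilon^2 .
$$

*Proof.* Fix $\sigma$ and a belief controller $\phi$. For two codes $\mathsf c,\mathsf c'$ and an interval $Z$, the *box* $[\mathsf c,\mathsf c',Z]$ is the set of $\zeta$ with $|\lambda^--\mathsf c|<\delta$, $|\lambda^+-\mathsf c'|<\delta$, and $z$ in the interior of $Z$. All boxes have the same volume.

For each box and time $k<N$, some interval contains $\phi(\zeta,k)$ on at least a fraction $1/L$ of the box. Choose one such interval and call it the *reply*. Call the corresponding part of the box its *core*. At time $N$, the core is the whole box.

For an even time $k\in\{2,\dots,N-1\}$ and an interval $Z$, let
$$
F_{k,Z}=\big\{\operatorname{sgn}(\text{reply to }[\mathsf n_\ell,\mathsf f_\ell,Z]\text{ at time }k)\,\bar\omega_\ell\ :\ \ell\text{ a line}\big\}.
$$
This set contains exactly one point of each line. By (C), some $\omega^*$ is within $\varepsilon/\Lambda$ of every $F_{k,Z}$. Let $\ell^*$ be its line.

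We now select a box for each time $1,\dots,N$. Let $Z_1$ contain $u_0$, and select $[\mathsf i_1,\mathsf n_{\ell^*},Z_1]$ at time $1$. In general, let $Z_{k+1}$ be the reply to the box selected at time $k$. At each even time $k$, choose $\omega\in F_{k,Z_k}$ within $\varepsilon/\Lambda$ of $\omega^*$, and let $\ell$ be its line. Select $[\mathsf n_\ell,\mathsf f_\ell,Z_k]$ at time $k$ and $[\mathsf f_\ell,\mathsf n_\ell,Z_{k+1}]$ at time $k+1$. By construction, $\operatorname{sgn}(Z_{k+1})\bar\omega_\ell=\omega$.

Since $\varepsilon/\Lambda\le\varepsilon/2$, the trajectory fails whenever both of the following events occur:

- $E_1$: for $k=1,\dots,N$, the point $\zeta_k$ lies in the core of the selected box.
- $E_2$: each of $\xi_0,\dots,\xi_N$ is at distance less than $\varepsilon/2$ from the corresponding term of $(0,0,\omega^*,\dots,\omega^*)$.

These events are independent, because $\zeta$ does not depend on $\xi$.

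By (11), any two selected near codes are at most $2\sqrt2\,\varepsilon$ apart. Moving from $\zeta_0$, or from a selected core, to any point of the next box thus requires only $\sigma|g^2_k|\le5\varepsilon$, $\sigma|g^4_k|\le\varepsilon$, and $g^3_k$ in a fixed bounded set. Integrating the transition density over each core gives
$$
\mathbb P(E_1)\ge c_1\exp\big(-26N\varepsilon^2/(2\sigma^2)\big),
$$
where $c_1>0$ depends on neither $\sigma$ nor $\phi$.

By rotation invariance, $\mathbb P(E_2)$ does not depend on $\omega^*$. Integrating the Gaussian density of $\xi_{0:N}$ over small neighborhoods of $(0,0,\omega^*,\dots,\omega^*)$ gives
$$
-2\sigma^2\log\mathbb P(E_2)\le\frac{1+(N-2)(1-\rho)^2}{1-\rho^2}+o(1).
$$
Both estimates are uniform in $\phi$, which proves the lemma. ∎

### D. Proof of Theorem 2

As $J\to\infty$ and $\varepsilon\to0$, we have $I_2/I_1\to(1-\rho)^2/(1+\rho^2)=\alpha$. Fix $J$ and $\varepsilon$ with $I_2<\gamma I_1$. By Lemmas 4 and 5, we can then fix $\sigma$ such that $R_{\rm bel}>c'R_\star^\gamma$. Three successive perturbations preserve this strict inequality.

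*Compact goal.* Intersect the goal with a large closed ball. The inputs are bounded, so the probability of leaving the ball tends to zero as its radius grows, uniformly over controllers. The boundary of the new goal is a compact null set.

*Noisy sensor.* Measure all of $(\xi,\zeta)$, with noise covariance $\operatorname{diag}(\tau^{-2}I,\tau^2I)$, and let $\tau\to0$. The filter splits into two blocks. We have $\Sigma_k^\xi\preceq\sigma^2I$, with equality at $k=0$, and $\Sigma^\zeta_k\preceq\tau^2I$. Thus the error correlation is still $\rho$ for small $\tau$. Furthermore:

- The mean $\mu^\zeta$ follows the recursion of $\zeta$, driven by Gaussian noise that is independent of $(\xi,y^\xi)$. The law of this noise tends in total variation to that of the original process noise.
- The pair $(\xi,\tau y^\xi)$ tends in total variation to $\xi$ paired with an independent standard Gaussian sequence.
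- Replacing $\zeta_k$ by $\mu_k^\zeta$ changes membership in the goal with vanishing probability. Indeed, the two coincide at $k=0$. For $k\ge1$, their difference tends to zero, the density of $x_k$ is bounded, and the boundary of the goal is compact and null.

All three statements are uniform over controllers. Up to a vanishing error, a belief controller of the new system therefore performs like a random mixture of belief controllers of the old one, with $y^\xi$ as the random seed. Conversely, any controller of the old system can be run on $\mu^\zeta$ with vanishing error. So in the limit, $R_{\rm bel}$ does not decrease and $R_\star$ does not increase. Fix a sufficiently small $\tau$.

*Full actuation.* Take $B=I$, and enlarge the input set from $\{0\}\times[-D,D]$ to $[-\eta,\eta]^{n-1}\times[-D,D]$. This cannot increase $R_\star$. Under a belief controller, $(\mu_k,e_k)$ is a Markov chain with nondegenerate Gaussian transitions, since $K_{k+1}$, $\Sigma_w$ and $\Sigma_v$ are now invertible. Projecting the inputs onto the old set shifts the transition means by at most $\sqrt n\,\eta$. The argument of Lemma 1 shows that $R_{\rm bel}$ changes by $O(\eta)$. Taking $\eta$ small completes the proof. ∎

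## VI. Extensions

### A. Two-sided bounds from the belief mean

The certificate in [1] contracts the goal, expands the critical set, and subtracts a term proportional to the horizon. Lemma 2 gives an alternative that also bounds the failure probability from below. Define
$$
\bar\chi_k(\mu)=\mathbb E\chi_k(\mu+e_k),\qquad \bar s_k(\mu)=\mathbb Es_k(\mu+e_k),
$$
$$
\hat R(\pi)=\mathbb E\sum_{k=0}^N\bar\chi_k(\mu_k)\prod_{j<k}\bar s_j(\mu_j).
$$
This would be the failure probability if the state were drawn afresh from the belief at every step. Minimizing $\hat R$ is a fully observable Markov decision problem in $\mu_k$.

**Theorem 3.** Under Assumption 1, every controller $\pi$ satisfies
$$
\Big(\frac{\hat R(\pi)}{1+\rho}\Big)^{\kappa}\le R(\pi)\le\Big(\frac{\hat R(\pi)}{1-\rho}\Big)^{1/\kappa}.
$$

*Proof.* Write $\mathbb E_k$ for expectation given $\nu_{1:k}$. Let $H_k=\chi_k+s_kh_k$, with $h_k$ from (9). Let $\hat r_k=\bar\chi_k+\bar s_k\mathbb E_k\hat r_{k+1}\in[0,1]$, so that $\hat r_0=\hat R(\pi)$. Quantities with index $N+1$ are zero. For $t=\pm\rho$, put
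$$
m_k=\mathbb E_kH_k^{1+t},\qquad\Psi(b)=\big(b/(1-t)\big)^{1-t}.
$$

First let $t=\rho$. Hölder's inequality and the first inequality in (6) give
$$
m_k\le\bar\chi_k+\bar s_k^{\,1-t}\,\mathbb E_km_{k+1}.\tag{12}
$$
If $m_{k+1}\le\Psi(\hat r_{k+1})$, then concavity and homogeneity of $\Psi$ give $m_k\le\bar\chi_k+\Psi(\hat r_k-\bar\chi_k)$. We have $\Psi'\ge1$ wherever $\Psi\le1$, and $m_k\le1$ in any case. Hence $m_k\le\Psi(\hat r_k)$.

For $t=-\rho$, Eq. (4) and the second inequality in (6) give (12) reversed. Now $\Psi$ is convex, with $\Psi'\le1$ on $[0,1]$, so the same induction gives $m_k\ge\Psi(\hat r_k)$.

The claim follows at $k=0$, since $\|H_0\|_{1-\rho}\le R(\pi)\le\|H_0\|_{1+\rho}$. ∎

In particular, a lower bound on the optimal value of the mean problem gives a lower bound on $R_\star$. This can prove that no controller, with any amount of memory, meets a required threshold. Chaining the two bounds shows that minimizing $\hat R$ guarantees the exponent $1/\kappa^2$. Theorem 1 improves this to the optimal value $2/(1+\kappa^2)$.

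### B. Limited measurements

The fully actuated example in Theorem 2 measures every state variable. With fewer measurements, the belief mean has a noise-free direction that can serve as memory.

**Proposition 1.** Suppose that Assumption 1 holds, $B$ has rank $n$, $\mathcal U$ has nonempty interior, and $C$ has full row rank less than $n$. Then $R_{\rm bel}=R_\star$.

*Proof.* Fix a controller $\pi$. By shrinking its inputs toward an interior point of $\mathcal U$ and using Lemma 1, we may assume that they stay at distance at least $\eta_0>0$ from the boundary. Let $0<\eta\le\eta_0$.

The gain $K_{k+1}$ is injective but not surjective. Choose $b_k$ with $b_k^\top K_{k+1}=0$ and $|B^\top b_k|=1/\eta$. Then $b_k^\top\mu_{k+1}=b_k^\top(A\mu_k+Bu_k)$. By moving $\pi_k(y_{1:k})$ at most $\eta$ along $B^\top b_k$, we can give this number any fractional part. Let that fractional part be the image of $y_{1:k}$ under a Borel injection into $[0,1)$, which has a Borel left inverse.

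Under the modified controller, $\mu_{k+1}$ determines $y_{1:k}$, hence $\mu_k$ and $u_k$, and hence $\nu_{k+1}$ and $y_{k+1}$. It can thus be implemented as a belief controller. By Lemma 1, its failure probability tends to $R(\pi)$ as $\eta\to0$. ∎

This construction needs unlimited precision, and it presupposes a good history-dependent controller. Algorithm 1 applies to these systems too, without any such encoding.

## VII. Numerical illustration

The package delivery benchmark of [1] has $A=\operatorname{diag}(0.9,0.8)$, $C=I$ and $\Sigma_w=0.1I$. Its scalar Riccati recursions give the following values.

| $\Sigma_v$ | $\Sigma_0$ | $\rho$ | $\alpha$ |
|---|---|---|---|
| $0.1I$ (as in [1]) | $0.5I$ (as in [1]) | 0.90 | 0.006 |
| $0.1I$ | steady state | 0.57 | 0.14 |
| $0.001I$ | steady state | 0.09 | 0.82 |

The guarantee is strong when the estimation error is small relative to the process noise, and weak otherwise. Theorem 2 shows that a better exponent requires information beyond $\rho$. It does not say that this benchmark suffers such a loss.

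## VIII. Conclusion

For linear Gaussian systems with nondegenerate process noise, the worst-case price of belief feedback in reach-avoid control is a power law with exponent exactly $(1-\rho)^2/(1+\rho^2)$. A least-squares backward recursion attains this exponent for all compact goal and critical sets.

Two questions remain. Our extremal examples use non-convex goals in high dimension, and we do not know the best exponent in a fixed dimension or for convex goals. Also, Algorithm 1 is an exact recursion on a continuous space. Implementing it with a finite abstraction requires an error analysis that we have not carried out.
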